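\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\rS}{\mathbf{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\kl}{kl}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Sharp Instance-Dependent Sample Complexity of Linear Contracts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For rewards in $[0,1]$, \citet{H26} proved that $3456\ln(4/\delta)/\eps^2$ sampled agents suffice to estimate the utility of all linear contracts within $\eps$, with probability $1-\delta$. We replace this worst-case bound by one that adapts to the population and does not depend on the size of the rewards. To first order,
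\[
2\sigma^2\ln\bigl(\omega^2/(\sigma^2\delta)\bigr)/\eps^2
\]
samples suffice, where $\sigma^2$ is the largest variance of the utility of a single contract and $\omega^2$ is the second moment of the first-best surplus. As $\eps\to0$ and then $\delta\to0$, this is optimal for every distribution, including the constant $2$. The term $\ln(\omega^2/\sigma^2)$ is in general necessary for the empirical utility, with the same constant. For rewards in $[0,1]$ we also find the sharp constant for learning. Empirical Utility Maximization returns an $\eps$-optimal contract from $2v(1-v)\ln(2e/\delta)/\eps^2$ samples, where $v$ is the smaller of $1/2$ and the optimal utility, and no algorithm has a better leading constant.
\end{abstract}

\section{Introduction}

How much data does a principal need before she fixes a revenue share? Think of a wholesaler who studies a few of her sales representatives in order to set one commission rate for all of them. A single deal may be worth a great deal, although a representative's expected sales exceed the cost of making them only by a thin margin. The representatives may also respond to a commission in much the same way. Both features should make the rate easier to learn, but a bound stated in terms of the largest possible reward benefits from neither. In this paper we prove bounds that benefit from both.

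We use the offline model of \citet{DFPS25}. There are $m$ outcomes with rewards $r_j\ge0$. An agent's type specifies $n$ actions, where action $i$ has an outcome distribution $f_i$ and a cost $c_i\ge0$, and some action costs nothing. The linear contract $\alpha\in[0,1]$ pays the agent the fraction $\alpha$ of the reward. Under such a contract an action matters only through its cost and its expected reward $R_i=\sum_jf_{i,j}r_j$. We therefore let a \emph{type} $\theta$ be any compact set of pairs $(R,c)\in[0,\infty)^2$ that contains a pair with $c=0$. This also allows infinitely many actions and outcomes. We say that \emph{rewards lie in $[0,1]$} if $R\le1$ for all pairs of all types, as is the case when $r\in[0,1]^m$.

Offered $\alpha$, the agent picks a pair maximizing $\alpha R-c$. Ties go to the largest $R$, which favors the principal. Writing $r_p(\theta,\alpha)$ for the chosen $R$, the principal's utility is
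\[
u_p(\theta,\alpha)=(1-\alpha)\,r_p(\theta,\alpha).
\]
The \emph{first-best surplus} of the type is $W(\theta)=\max_{(R,c)\in\theta}(R-c)$. Types are drawn from an unknown distribution $\cD$, under which these quantities are measurable, and the principal has a sample $\rS=(\theta_1,\dots,\theta_s)\sim\cD^s$. We write $u_p(\cD,\alpha)$ and $r_p(\cD,\alpha)$ for expectations, and $u_p(\rS,\alpha)$ and $r_p(\rS,\alpha)$ for sample averages. Our bounds involve
\[
\sigma_\cD^2=\sup_{\alpha\in[0,1]}\Var_{\theta\sim\cD}u_p(\theta,\alpha),\qquad
\omega^2=\E_{\theta\sim\cD}W(\theta)^2,\qquad
\OPT=\sup_{\alpha\in[0,1]}u_p(\cD,\alpha).
\]
Since $0\le u_p\le W$, we have $\sigma_\cD\le\omega$.

When utilities are unbounded, we replace the sample average by the estimator of \citet{C12}. Let $\psi$ be the odd function with $\psi(z)=-\ln(1-z+z^2/2)$ for $z\in[0,1]$ and $\psi(z)=\ln2$ for $z\ge1$. For $\lambda>0$, let $\widetilde u_\lambda(\rS,\alpha)$ be the smallest $z$ with $\sum_{i=1}^s\psi\bigl(\lambda(u_p(\theta_i,\alpha)-z)\bigr)=0$.

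\begin{theorem}[Main Result]\label{thm:main}
Let $\cD$ be any distribution over types with $\omega<\infty$. Let $\sigma>0$ satisfy $\sigma\ge\sigma_\cD$, and let $\eps>0$ and $\delta\in(0,1)$. Define $\kappa$ and $\widehat u$ in either of the following ways.
\begin{enumerate}[label=(\roman*),noitemsep]
\item If $u_p(\theta,\alpha)\le H$ for all $\alpha$ and $\cD$-almost all $\theta$, let $\kappa=\sigma^2+H\eps$ and $\widehat u(\alpha)=u_p(\rS,\alpha)$.
\item With no boundedness assumption, let $\kappa=\sigma^2+\eps^2$ and $\widehat u(\alpha)=\widetilde u_{\eps/\kappa}(\rS,\alpha)$.
\end{enumerate}
If
\[
s\ge\frac{2\kappa}{\eps^2}\bigl(L+\ln(2L)\bigr),\qquad\text{where}\quad L=\ln\frac{12000\,(1+\omega^2/\kappa)}{\delta},
\]
then with probability at least $1-\delta$ we have $|\widehat u(\alpha)-u_p(\cD,\alpha)|\le\eps$ for all $\alpha\in[0,1]$.
\end{theorem}

For rewards in $[0,1]$ and $\eps\le1$, the crude choices $H=1$ and $\sigma^2=1/4$ make the requirement at most $40\ln(4/\delta)/\eps^2$. Part (i) therefore contains the main theorem of \citet{H26}. With $\sigma=\sigma_\cD>0$, the requirement is
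\begin{equation}\label{eq:firstorder}
(2+o(1))\,\frac{\sigma_\cD^2}{\eps^2}\,\ln\frac{\omega^2}{\sigma_\cD^2\delta}
\end{equation}
as $\eps\to0$ and then $\omega^2/(\sigma_\cD^2\delta)\to\infty$. The size of the rewards plays no role, and the surplus enters only through a logarithm.

For rewards in $[0,1]$ there are cleaner bounds in terms of $\OPT$ alone. Let $\kl(y\|t)$ be the relative entropy between Bernoulli distributions with means $y$ and $t$. The Chernoff bound for one contract holds for all contracts at once, at the price of a factor $e$.

\begin{theorem}[Uniform Chernoff Bound]\label{thm:chernoff}
Suppose that rewards lie in $[0,1]$. For every closed convex set $K\subseteq[0,1]^2$,
\[
\Prob\bigl[\exists\alpha:\ (u_p(\cD,\alpha),u_p(\rS,\alpha))\in K\bigr]\le e\cdot\exp\Bigl(-s\inf_{(t,y)\in K}\kl(y\|t)\Bigr).
\]
In particular, let $v\in(0,1/2]$ satisfy $v\ge\min\{\OPT,1/2\}$. If
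\[
s\ge\min\{1/2,\ 2v(1-v)+2\eps/3\}\cdot\ln(2e/\delta)/\eps^2,
\]
then $\sup_\alpha|u_p(\rS,\alpha)-u_p(\cD,\alpha)|\le\eps$ with probability at least $1-\delta$.
\end{theorem}

Either theorem gives a learning guarantee: estimate all utilities within $\eps/2$ and maximize the estimate. Halving the accuracy costs a factor of about four in the sample size. For rewards in $[0,1]$, Empirical Utility Maximization (EUM) does not pay this factor.

\begin{theorem}[Sharp Sample Complexity of EUM]\label{thm:eum}
Suppose that rewards lie in $[0,1]$, and let $v$ be as in Theorem~\ref{thm:chernoff}. Let $A\subseteq[0,1]$ be nonempty and closed, and let $\widehat\alpha$ maximize $u_p(\rS,\cdot)$ over $A$. If
\[
s\ge 2v(1-v)\ln(2e/\delta)/\eps^2,
\]
then $u_p(\cD,\widehat\alpha)\ge\max_{\alpha\in A}u_p(\cD,\alpha)-\eps$ with probability at least $1-\delta$.
\end{theorem}

Thus $\ln(2e/\delta)/(2\eps^2)$ samples always suffice for learning. By Lemma~\ref{lem:structure} below, rounding $\alpha$ up to a grid of mesh $\eps/100$ loses at most $\eps/100$. Hence $0.52\ln(2e/\delta)/\eps^2$ samples suffice with only $O(1/\eps)$ queries to $u_p(\rS,\cdot)$.

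Our last theorem shows that the leading constants cannot be improved. Let $\Phi$ be the standard normal distribution function and let $z_\delta=\Phi^{-1}(1-\delta)$, so that $z_\delta^2=(2-o(1))\ln(1/\delta)$ as $\delta\to0$. An estimator \emph{fails} if, with probability greater than $\delta$, it errs by more than $\eps$ at some contract. A learner \emph{fails} if, with probability greater than $\delta$, its linear contract earns less than $\OPT-\eps$. Both may be randomized and may see the full sampled types.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Fix $\delta\in(0,1/2)$ and $b>0$, and let $s=\lceil b/\eps^2\rceil$. Each conclusion below holds for all sufficiently small $\eps$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item Let $\cD$ be any distribution with $\omega<\infty$, and suppose $b<\sigma_\cD^2z_\delta^2$. Then the empirical utility fails on $\cD$. Moreover, every estimator fails on one of two distributions that have density $1+O(\eps)$ with respect to $\cD$.
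\item For each integer $k\ge3$ there is a distribution, depending only on $k$, with rewards in $[0,1]$ and $\sigma_\cD^2\le\sigma^2:=\omega^2/k$, on which the empirical utility fails if $b<(1-2/k)\sigma^2z_{2\delta/k}^2$.
\item If $v\in(0,1/2]$ and $b<v(1-v)z_\delta^2$, then every learner and every estimator fails on some distribution with rewards in $[0,1]$ and $\OPT\le v$.
\end{enumerate}
\end{theorem}

Part (a) matches \eqref{eq:firstorder} for each distribution as $\delta\to0$. As $k\to\infty$, the threshold in (b) is $(2-o(1))\sigma^2\ln(\omega^2/(\sigma^2\delta))$, which matches Theorem~\ref{thm:main}(i) even for fixed $\delta$. Part (c) matches Theorems~\ref{thm:chernoff} and~\ref{thm:eum} as $\delta\to0$. These lower bounds are asymptotic. We do not claim that the number $12000$ or the term $\ln(2L)$ is best possible, and a particular distribution may not need the term $\ln(\omega^2/\sigma^2)$.

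\subsection{Related Work}

Linear contracts are attractive for their robustness \citep{Ca15} and their approximation guarantees \citep{DRT19}. Learning contracts from sampled types was introduced by \citet{DFPS25}. A separate line of work studies repeated interaction in which only outcomes are observed \citep{HSV16,Z23,ASZ26}.

Posting a price to one buyer is a special case of our model. A buyer of value $z\in[0,1]$ is the type $\{(0,0),(1,1-z)\}$, and the price is $1-\alpha$. \citet{HMR15} determined the sample complexity of pricing up to logarithmic factors for several classes of distributions. For monotone hazard rates they exploited the correlation between the errors at competing prices, as did \citet{JTWZ26}. The proof of Theorem~\ref{thm:eum} also compares competitors directly.

For empirical distribution functions, the sharp uniform inequality is due to \citet{M90}. Variance-dependent and local versions were given by \citet{BM23} and \citet{R24}, among others. We use Reeve's reverse martingale and his idea of tuning it by a minimax argument. Random monotone functions with values in $[0,1]$ are studied by \citet{AT23} and \citet{CFR25}. Uniform bounds for robust mean estimators over general classes appear in \citet{BJL15} and \citet{Mi18}.

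\subsection{Comparison to Previous Work}

For rewards in $[0,1]$, \citet{DFPS25} obtained uniform convergence from $O(\ln(n/\delta)/\eps^2)$ samples and learning from $O(\ln(1/(\eps\delta))/\eps^2)$ samples, together with a worst-case lower bound of $\Omega(\ln(1/\delta)/\eps^2)$. \citet{H26} closed the gap up to constants. His stated bounds are $3456\ln(4/\delta)/\eps^2$ for uniform convergence and $6912\ln(4/\delta)/\eps^2$ for EUM. To our knowledge these are the best bounds stated for this problem so far.

If rewards range up to $r_{\max}$, those bounds grow by the factor $r_{\max}^2$. Theorem~\ref{thm:main} replaces this factor by the variance $\sigma_\cD^2$, up to a logarithm. The variance can be arbitrarily smaller, and the theorem still applies when $r_{\max}=\infty$. Theorem~\ref{thm:eum} also changes the order of the bound. To earn a $(1-\eta)$ fraction of the optimum it needs $2\ln(2e/\delta)/(\eta^2\OPT)$ samples, whereas the earlier bound grows as $1/(\eta\,\OPT)^2$. All our upper bounds use only the averages $u_p(\rS,\cdot)$, as in \citet{H26}, except Theorem~\ref{thm:main}(ii). That part needs the individual utilities, which the model of \citet{DFPS25} provides, and a known bound $\sigma$.

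The confidence bands of \citet{CFR25} can be applied to $r_p$. They adapt to the variance and are valid at all sample sizes simultaneously, but they require bounded rewards and carry an additional $\ln s$ term. One could also combine our bound on the variation of $u_p$ with chaining and the inequality of \citet{B02}. That route adds the expected supremum, with its chaining constant, to the deviation of a single contract. It therefore does not give the constant in front of $\ln(\omega^2/\sigma^2)$, and it does not cover part (ii).

\section{Proof Overview and Formal Proofs}

We first describe the ideas. We then prove the learning guarantee, the two uniform convergence theorems, and the lower bounds, in that order.

The argument of \citet{H26} covers the class of contracts by using that $r_p(\theta,\cdot)$ is monotone, so it pays for the range of the reward. We instead write the principal's utility as welfare minus the agent's utility. Both are monotone in $\alpha$ and lie in $[0,W(\theta)]$, however large the rewards are. These monotonicity properties are known \citep{DRT19,DEFK21}. We prove the form we need in Appendix~\ref{app}.

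\begin{lemma}\label{lem:structure}
For every type $\theta$, the function $r_p(\theta,\cdot)$ is non-decreasing and right-continuous. The function $u_p(\theta,\cdot)$ takes values in $[0,W(\theta)]$ and has total variation at most $2W(\theta)$.
\end{lemma}

A Chernoff bound for one contract is Markov's inequality applied to a likelihood ratio of mean one. To prove Theorem~\ref{thm:main}, we bound the mean of the supremum of these ratios over all contracts. We cut $[0,1]$ into intervals of small variation, and on each interval we change measure using the ratio at its left endpoint. Under the new measure, the drift inside the interval is absorbed by the normalization of the ratio, and the remaining fluctuation has a bounded exponential moment. The single-contract exponent is therefore preserved. At the relevant sample size, the number of intervals stays bounded as $\eps\to0$.

For rewards in $[0,1]$ no partition is needed. We regard $r_p(\theta,\cdot)$ as the distribution function of a random threshold at which the agent starts to work. The empirical reward is then a conditional expectation of an ordinary empirical distribution function, to which martingale inequalities apply. For Theorem~\ref{thm:eum}, two martingales suffice to compare the best contract with all bad ones. One handles contracts with smaller expected reward and the other handles those with larger expected reward.

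\subsection{Proof of Theorem~\ref{thm:eum}}

In this subsection and the next, rewards lie in $[0,1]$. We redefine $r_p(\theta,1)=1$. This changes no utility and makes $r_p(\theta,\cdot)$ a distribution function on $[0,1]$. The functions $u_p(\rS,\cdot)$ and $u_p(\cD,\cdot)$ are upper semicontinuous, so the maxima in the theorem exist. We begin with four tools.

\paragraph{A coupling.}
Given $\rS$, draw independent $X_i$ with distribution functions $r_p(\theta_i,\cdot)$. Unconditionally, the $X_i$ are i.i.d.\ with distribution function $\rho=r_p(\cD,\cdot)$. Draw $U_i$ uniformly from $[\rho(X_i-),\rho(X_i)]$, independently over $i$. Then the $U_i$ are i.i.d.\ uniform on $[0,1]$, and for each $\alpha$ the events $\{U_i\le\rho(\alpha)\}$ and $\{X_i\le\alpha\}$ agree almost surely. Let $F(t)=\frac1s\sum_i\one\{U_i\le t\}$, and let $\E[\,\cdot\mid\rS]$ denote integration over the added randomness with $\rS$ held fixed. Almost surely,
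\begin{equation}\label{eq:coupling}
r_p(\rS,\alpha)=\E\bigl[F(r_p(\cD,\alpha))\mid\rS\bigr]\qquad\text{for all }\alpha\in[0,1],
\end{equation}
because this holds for rational $\alpha$ and both sides are right-continuous.

\paragraph{Reverse martingales.}
Fix $a\in[0,1)$. As $t$ decreases through $(a,1]$, the process
\begin{equation}\label{eq:mart}
\one\{a<U_i\le t\}/(t-a)
\end{equation}
is a martingale of mean one for the $\sigma$-fields generated by $\one\{U_i\le a\}$ and $\max\{U_i,t\}$. Indeed, given $a<U_i\le t$, the variable $U_i$ is uniform on $(a,t]$. These martingales are independent over $i$.

\paragraph{Removing the added randomness.}
The next lemma combines Doob's inequality with a classical tail comparison; see \citet[Chapter~25]{SW86} and \citet{P03}.

\begin{lemma}\label{lem:avg}
Let $(M_t)$ be a positive process on an interval, with right-continuous paths, that is a submartingale as $t$ decreases. Suppose that $\E M_t\le\mu$ for all $t$ and that $Z=\sup_t\ln M_t$ is bounded below. Then $\Prob\bigl[\E[Z\mid\rS]\ge x\bigr]\le\mu e^{1-x}$ for every real $x$.
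\end{lemma}

\begin{proof}
Doob's inequality on finite sets of times, together with right-continuity, gives $\Prob[Z>z]\le\mu e^{-z}$. By the inequalities of Markov and Jensen,
\[
\Prob\bigl[\E[Z\mid\rS]\ge x\bigr]\le\E\bigl(\E[Z\mid\rS]-x+1\bigr)_+\le\E(Z-x+1)_+\le\int_{x-1}^\infty\mu e^{-z}\,dz.\qedhere
\]
\end{proof}

\paragraph{Minimax.}
We use the theorem of \citet{S58} in the following form. Let $X$ and $Y$ be convex subsets of Euclidean spaces, with $X$ compact. If $f$ is continuous on $X\times Y$, quasi-convex in $x$ and quasi-concave in $y$, then $\min_x\sup_yf=\sup_y\min_xf$. To verify its hypotheses we use that, for $\beta>0$, the function
\begin{equation}\label{eq:concave}
\varphi_\beta(t)=\frac1{\ln(1+\beta/t)}=\frac1\beta\int_0^1t^{1-z}(t+\beta)^z\,dz
\end{equation}
is concave on $(0,\infty)$, since weighted geometric means are concave.

\medskip
Now let $\alpha_0$ maximize $u_p(\cD,\cdot)$ over $A$, and set
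\[
p=1-\alpha_0,\qquad q=r_p(\cD,\alpha_0),\qquad \ell=pq-\eps,\qquad I=\frac{\eps^2}{2v(1-v)}.
\]
We may assume $\ell>0$, since utilities are non-negative. For $t\in[\ell,1]$ and $U$ uniform on $[0,1]$, define
\[
y_t(U)=\frac\ell t\,\one\{U\le t\}-p\,\one\{U\le q\}.
\]
This variable has mean $-\eps$. The following lemma treats one competitor at a time.

\begin{lemma}\label{lem:pair}
For every $t\in[\ell,1]$ we have $\inf_{\lambda\ge0}\E e^{\lambda y_t(U)}\le e^{-I}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:eum}]
Let $Y_t=\frac1s\sum_iy_t(U_i)=\ell F(t)/t-pF(q)$. Suppose that $u_p(\cD,\widehat\alpha)<\ell$, and put $t=\max\{r_p(\cD,\widehat\alpha),\ell\}$. Then $1-\widehat\alpha\le\ell/t$. By \eqref{eq:coupling} and the monotonicity of $F$,
\[
0\le u_p(\rS,\widehat\alpha)-u_p(\rS,\alpha_0)\le\E[Y_t\mid\rS].
\]
It therefore suffices to bound the probabilities of
\[
\mathcal E_1=\{\exists t\in[\ell,q]:\E[Y_t\mid\rS]\ge0\}\quad\text{and}\quad
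\mathcal E_2=\{\exists t\in(q,1]:\E[Y_t\mid\rS]\ge0\}.
\]

\emph{The event $\mathcal E_1$.} By \eqref{eq:mart} with $a=0$, the process $Y_t$ is a martingale as $t$ decreases from $q$ to $\ell$; note that $F(q)$ is known at time $q$. For $\lambda\ge0$, the process $M_t=e^{\lambda sY_t}$ is then a submartingale with means at most $(\E e^{\lambda y_\ell(U)})^s$. On $\mathcal E_1$ we have $\E[\sup_t\ln M_t\mid\rS]\ge0$. Lemma~\ref{lem:avg} with $x=0$ and Lemma~\ref{lem:pair} give $\Prob[\mathcal E_1]\le e^{1-sI}$.

\emph{The event $\mathcal E_2$.} Assume $q<1$ and write $t=q+d$. Then $pt-\ell=pd+\eps$, so
\begin{equation}\label{eq:ty}
\frac{t\,y_t(U)}{pd+\eps}=-\one\{U\le q\}+\frac{\ell}{pd+\eps}\,\one\{q<U\le t\}.
\end{equation}
The moment generating function of this variable is
\[
h(\lambda,d)=1-q+qe^{-\lambda}+d\bigl(e^{\lambda\ell/(pd+\eps)}-1\bigr),\qquad\lambda\ge0,\quad d\in[0,1-q].
\]
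By Lemma~\ref{lem:pair}, $\inf_\lambda h(\lambda,d)\le e^{-I}$ for every $d$. The function $h$ is continuous, and it is convex in $\lambda$. It is also quasi-concave in $d$. Indeed, its last term is non-negative, and for $\beta>0$ that term is at least $\beta$ exactly when $d>0$ and $\lambda\ell\varphi_\beta(d)\ge pd+\eps$. By \eqref{eq:concave} these $d$ form an interval. Sion's theorem, applied to $-h$, gives
\begin{equation}\label{eq:sion}
\inf_{\lambda\ge0}\ \max_{d\in[0,1-q]}h(\lambda,d)\le e^{-I}.
\end{equation}

Fix $\lambda\ge0$ and let $\beta=\max_dd(e^{\lambda\ell/(pd+\eps)}-1)$. For $t\in(q,1]$ define
\[
M_t=\prod_{i=1}^s\Bigl(1+(e^{-\lambda}-1)\one\{U_i\le q\}+\frac{\beta}{t-q}\one\{q<U_i\le t\}\Bigr).
\]
By \eqref{eq:mart} with $a=q$, this is a positive martingale as $t$ decreases. Its mean is $(1-q+qe^{-\lambda}+\beta)^s=\max_dh(\lambda,d)^s$. The choice of $\beta$ ensures $\ln(1+\beta/d)\ge\lambda\ell/(pd+\eps)$. Hence, by \eqref{eq:ty},
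\[
\frac1s\ln M_t=-\lambda F(q)+\bigl(F(t)-F(q)\bigr)\ln(1+\beta/d)\ge\frac{\lambda t}{pd+\eps}\,Y_t .
\]
On $\mathcal E_2$ we thus have $\E[\sup_t\ln M_t\mid\rS]\ge0$. Lemma~\ref{lem:avg} and \eqref{eq:sion} give $\Prob[\mathcal E_2]\le e^{1-sI}$.

The total failure probability is at most $2e\cdot e^{-sI}\le\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
We first bound a variance. Let $B_1\subseteq B_2$ be events under any probability measure $Q$, let $p_1,p_2\in[0,1]$, and suppose that $a_j=p_jQ(B_j)\le\OPT$ for $j=1,2$. Then
\begin{align*}
\Var_Q(p_1\one_{B_1}-p_2\one_{B_2})&=p_1a_1+p_2(a_2-2a_1)-(a_1-a_2)^2\\
&\le a_1+p_2(a_2-2a_1)-(a_1-a_2)^2 .
\end{align*}
The last expression is affine in $p_2$, which lies in $[a_2,1]$. At the two endpoints it equals $z(1-z)$ with $z=a_1$ and $z=a_2-a_1$, respectively. In both cases $z\le\OPT$, so the variance is at most $v(1-v)$.

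Let $\Lambda(\lambda)=\ln\E e^{\lambda y_t(U)}$, and let $Q_\lambda$ have density $e^{\lambda y_t-\Lambda(\lambda)}$ on $[0,1]$. Then $\Lambda'(\lambda)$ and $\Lambda''(\lambda)$ are the mean and variance of $y_t$ under $Q_\lambda$, and $\Lambda'(0)=-\eps$. Let $\lambda_1=\sup\{\lambda:\Lambda'(\lambda)\le0\}\in(0,\infty]$ and consider $\lambda\in[0,\lambda_1)$, so that $\Lambda(\lambda)\le0$.

We claim that $Q_\lambda(U\le q)\le q$. If $t\le q$, then $y_t$ vanishes on $\{U>q\}$, and so $Q_\lambda(U>q)=(1-q)e^{-\Lambda(\lambda)}\ge1-q$. If $t>q$, then $y_t$ takes its smallest value on $\{U\le q\}$, so the density is at most one there. The claim and $\Lambda'(\lambda)\le0$ give
\[
(\ell/t)\,Q_\lambda(U\le t)\le p\,Q_\lambda(U\le q)\le pq\le\OPT .
\]
The variance bound, applied to $y_t$ or $-y_t$, now shows that $\Lambda''\le v(1-v)$ on $[0,\lambda_1)$. Hence $\Lambda'(\lambda)\le-\eps+v(1-v)\lambda$ on this interval, which forces $\lambda_1\ge\eps/(v(1-v))$. Integrating gives $\Lambda\bigl(\eps/(v(1-v))\bigr)\le-I$.
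\end{proof}

\subsection{Proof of Theorem~\ref{thm:chernoff}}

We pass from utilities to rewards, and then tune the martingale of \citet{R24} to the resulting convex set.

\begin{proof}[Proof of Theorem~\ref{thm:chernoff}]
Let $J=\inf_{(t,y)\in K}\kl(y\|t)$. We may assume that $K$ is nonempty and $J>0$, so $(0,0)\notin K$. Define
\[
K'=[0,1]^2\cap\bigcup_{a\ge1}aK .
\]
This set is compact. It is convex because $a_1K+a_2K=(a_1+a_2)K$ for $a_1,a_2\ge0$. Since $\kl$ is jointly convex and $\kl(0\|0)=0$, we have $\kl\ge J$ on $K'$. If the pair of utilities of a contract $\alpha$ lies in $K$, then $\alpha<1$ and $(r_p(\cD,\alpha),r_p(\rS,\alpha))\in K'$.

The convex set $K'$ misses the diagonal, so it lies on one side of it. Suppose first that $y>t$ on $K'$. By \eqref{eq:coupling}, almost surely $r_p(\rS,\alpha)=0$ whenever $r_p(\cD,\alpha)=0$. It is therefore enough to bound the probability that some pair of rewards lies in $K'_\eta=K'\cap\{t\ge\eta\}$, for nonempty $K'_\eta$, and to let $\eta\downarrow0$.

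For $\beta\ge0$ let
\[
G_\beta(t,y)=y\ln(1+\beta/t)-\ln(1+\beta).
\]
For $\beta>0$, each nonempty sublevel set of $G_\beta$ in $(0,1]\times[0,1]$ has the form $\{y\le a\varphi_\beta(t)\}$ with $a\ge0$. So $G_\beta$ is quasi-convex by \eqref{eq:concave}. The derivative of $G_\beta$ in $\beta$ has the sign of $(y-t)-\beta(1-y)$. So $G_\beta$ is quasi-concave in $\beta$, and its supremum is $\kl(y\|t)$, reached at $\beta=(y-t)/(1-y)$ or, if $y=1$, as $\beta\to\infty$. By Sion's theorem, for each $J'<J$ there is a single $\beta$ with $G_\beta\ge J'$ on $K'_\eta$.

By \eqref{eq:mart} with $a=0$, the process
\[
M_t=e^{sG_\beta(t,F(t))}=\prod_{i=1}^s\frac{1+(\beta/t)\one\{U_i\le t\}}{1+\beta},\qquad t\in(0,1],
\]
is a martingale of mean one as $t$ decreases. Since $G_\beta$ is affine in $y$, equation \eqref{eq:coupling} shows that a pair of rewards in $K'_\eta$ forces $\E[\sup_t\ln M_t\mid\rS]\ge sJ'$. By Lemma~\ref{lem:avg}, this has probability at most $e^{1-sJ'}$. Now let $J'\uparrow J$.

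If $y<t$ on $K'$, apply the same argument to the variables $1-U_i$ and the set $\{(1-t,1-y):(t,y)\in K'\}$. The reflection preserves $\kl$. The empirical distribution function of the $1-U_i$ at $1-t$ is at least $1-F(t)$, which suffices because $G_\beta$ is non-decreasing in $y$.

For the second assertion, use the two sets $\{(t,y)\in[0,1]^2:t\le\OPT,\ \pm(y-t)\ge\eps\}$. On both, the standard inequalities of Pinsker and Bernstein give $\kl(y\|t)\ge2\eps^2$ and
\[
\kl(y\|t)\ge\frac{\eps^2}{2t(1-t)+2\eps/3}\ge\frac{\eps^2}{2v(1-v)+2\eps/3}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We now drop all bounds on the rewards. The main step is a maximal inequality for likelihood ratios built from functions of bounded variation.

\begin{lemma}\label{lem:max}
Let $g(\theta,\alpha)$ be measurable in $\theta$ and right-continuous in $\alpha\in[0,1]$, with values in a fixed interval of length at most $\ln4$. Let $T(\theta)$ be the total variation of $g(\theta,\cdot)$, and suppose that $\E T^2<\infty$. With $\mu(\alpha)=\E e^{g(\theta,\alpha)}$,
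\[
\E_{\rS\sim\cD^s}\ \sup_{\alpha\in[0,1]}\ \prod_{i=1}^s\frac{e^{g(\theta_i,\alpha)}}{\mu(\alpha)}\le5\,\bigl(1+36\,s\,\E T^2\bigr).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\lambda=\eps/\kappa$ and $x=s\eps^2/(2\kappa)$. Fix a sign $\pm$. In each part we choose $g$ as in Lemma~\ref{lem:max}, with $\E T^2\le16\lambda^2\omega^2$, such that for every $\alpha$,
\begin{equation}\label{eq:implies}
\pm\bigl(\widehat u(\alpha)-u_p(\cD,\alpha)\bigr)>\eps\quad\Longrightarrow\quad\sum_{i=1}^sg(\theta_i,\alpha)-s\ln\mu(\alpha)\ge x .
\end{equation}
Write $Y(\theta,\alpha)=\pm(u_p(\theta,\alpha)-u_p(\cD,\alpha))$.

\emph{Part (i).} Take $g=\pm\lambda u_p$. Its values lie in an interval of length $\lambda H<1$, and $T\le2\lambda W$ by Lemma~\ref{lem:structure}. Since $|Y|\le H$ and $1-\lambda H=\sigma^2/\kappa$,
\[
\E e^{\lambda Y}\le1+\sum_{k\ge2}\frac{\lambda^k\sigma^2H^{k-2}}{k!}\le1+\frac{\lambda^2\sigma^2}{2(1-\lambda H)}=1+\frac{\lambda^2\kappa}2 .
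\]
Under the premise of \eqref{eq:implies}, therefore,
\[
\sum_ig(\theta_i,\alpha)-s\ln\mu(\alpha)=\lambda\sum_iY(\theta_i,\alpha)-s\ln\E e^{\lambda Y}\ge s\bigl(\lambda\eps-\lambda^2\kappa/2\bigr)=x.
\]

\emph{Part (ii).} The function $\psi$ is non-decreasing and $1$-Lipschitz, with values in $[-\ln2,\ln2]$. It satisfies $e^{\psi(z)}\le1+z+z^2/2$. On $[0,1]$ this follows from $(1+z+z^2/2)(1-z+z^2/2)\ge1$, and elsewhere it is immediate. Take $g=\psi(\lambda(Y-\eps))$. By Lemma~\ref{lem:structure} and dominated convergence, $u_p(\cD,\cdot)$ is right-continuous with variation at most $2\E W$. Thus $T\le2\lambda(W+\E W)$ and $\E T^2\le16\lambda^2\omega^2$. Also,
\[
\mu(\alpha)\le1-\lambda\eps+\lambda^2(\sigma^2+\eps^2)/2\le e^{-x/s}.
\]
The map $z\mapsto\sum_i\psi(\lambda(u_p(\theta_i,\alpha)-z))$ is non-increasing and vanishes at $\widehat u(\alpha)$. Evaluating it at $u_p(\cD,\alpha)\pm\eps$ and using that $\psi$ is odd, we see that the premise of \eqref{eq:implies} gives $\sum_ig(\theta_i,\alpha)\ge0$. This proves \eqref{eq:implies}.

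\emph{Conclusion.} In both parts $s\,\E T^2\le16s\lambda^2\omega^2=32x\omega^2/\kappa$. By Lemma~\ref{lem:max}, Markov's inequality and a union bound over the two signs, the failure probability is at most
\[
10\,(1+1152\,x\omega^2/\kappa)\,e^{-x}\le12000\,(1+\omega^2/\kappa)\,xe^{-x}=\delta e^L\,xe^{-x},
\]
where we used $x\ge1$. The function $xe^{-x}$ decreases on $[1,\infty)$, and $x\ge L+\ln(2L)$ by assumption. Hence $e^Lxe^{-x}\le(L+\ln(2L))/(2L)\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
By right-continuity, all suprema below can be taken over countable sets and are measurable.

\emph{Step 1: the partition.} Let $T_\alpha(\theta)$ be the variation of $g(\theta,\cdot)$ on $[0,\alpha]$. It is non-decreasing and right-continuous in $\alpha$, and hence so is $\Gamma(\alpha)=36s\,\E T_\alpha^2$. Partition $[0,1]$ according to the value of $\lfloor\Gamma(\alpha)\rfloor$. There are at most $1+36s\,\E T^2$ nonempty cells, and each is an interval containing its left endpoint. It suffices to show that the expected supremum over one cell is at most $5$.

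Fix a cell $C$ with left endpoint $a$, and let $\Delta=\sup_{\alpha\in C}T_\alpha-T_a$ be the variation on $C$. Since $\Delta^2\le\sup_{\alpha\in C}T_\alpha^2-T_a^2$, monotone convergence gives
\[
36s\,\E\Delta^2\le\sup_{\alpha\in C}\Gamma(\alpha)-\Gamma(a)\le1 .
\]

\emph{Step 2: change of measure.} Let $Q$ have density $e^{g(\theta,a)}/\mu(a)$ with respect to $\cD$. We write $\E_Q$ for expectation when the types are i.i.d.\ from $Q$. The density is at most $4$, so
\begin{equation}\label{eq:local}
s\,\E_Q\Delta^2\le1/9 .
\end{equation}
Let $d_i(\alpha)=g(\theta_i,\alpha)-g(\theta_i,a)$, let $\|\cdot\|$ be the supremum norm on $C$, and set
\[
Z=\Bigl\|\sum_{i=1}^s(d_i-\E_Qd_i)\Bigr\| .
\]
Jensen's inequality gives $\mu(\alpha)/\mu(a)=\E_Qe^{d_i(\alpha)}\ge e^{\E_Qd_i(\alpha)}$. For $\alpha\in C$ it follows that
\[
\prod_{i=1}^s\frac{e^{g(\theta_i,\alpha)}}{\mu(\alpha)}\le e^Z\prod_{i=1}^s\frac{e^{g(\theta_i,a)}}{\mu(a)} .
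\]
The last product is the density of $Q^s$ with respect to $\cD^s$. The expected supremum over $C$ is therefore at most $\E_Qe^Z$.

\emph{Step 3: the mean of $Z$.} Symmetrization gives $\E_QZ\le2\,\E_Q\E_\xi\|\sum_i\xi_id_i\|$, where the $\xi_i$ are independent uniform signs. Fix the sample and put $\Delta_i=\Delta(\theta_i)$. We may discard indices with $\Delta_i=0$. Each remaining $d_i$ is the distribution function of a signed measure on $C$ with total variation $\Delta_i$. Draw a point $\tau_i$ from its normalized variation measure, independently over $i$, and let $\zeta_i$ be the sign of $\tau_i$ in a Hahn decomposition. Then
\[
d_i(\alpha)=\Delta_i\,\E_\tau\bigl[\zeta_i\one\{\tau_i\le\alpha\}\bigr].
\]
Given the $\tau_i$, the products $\xi_i\zeta_i$ are independent uniform signs. Moreover, $\sum_i\xi_i\zeta_i\Delta_i\one\{\tau_i\le\alpha\}$ is a partial sum of the terms $\xi_i\zeta_i\Delta_i$, taken in increasing order of $\tau_i$. Jensen's inequality and Doob's $L_2$ inequality give $\E_\xi\|\sum_i\xi_id_i\|\le2(\sum_i\Delta_i^2)^{1/2}$. By \eqref{eq:local},
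\[
\E_QZ\le4\sqrt{s\,\E_Q\Delta^2}\le4/3 .
\]

\emph{Step 4: the exponential moment.} Following \citet{Y74}, write $Z-\E_QZ=\sum_iD_i$, where the $D_i$ are the martingale differences obtained by revealing the types in order. Given $\theta_1,\dots,\theta_{i-1}$, we have $D_i=f(d_i)-\E_Qf(d_i)$ for a function $f$ that is $1$-Lipschitz for $\|\cdot\|$. Since $\|d_i\|\le\min\{\Delta_i,\ln4\}$, we get $|D_i|\le\ln16$, and the conditional variance of $D_i$ is at most
\[
\E_Q\bigl(f(d_i)-f(0)\bigr)^2\le\E_Q\Delta^2 .
\]
The ratio $(e^z-1-z)/z^2$ is increasing and is less than $2$ at $z=\ln16$. Thus $e^{D_i}\le1+D_i+2D_i^2$, and the conditional mean of $e^{D_i}$ is at most $\exp(2\E_Q\Delta^2)$. Iterating over $i$ and using \eqref{eq:local},
\[
\E_Qe^Z\le\exp(4/3+2/9)<5 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Parts (a) and (c) use the standard reduction to testing two nearby distributions, which \citet{DFPS25} also use. We keep track of the constant.

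\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Part (a).} Choose $\alpha$ with $z_\delta^2\Var u_p(\theta,\alpha)>b$. By the central limit theorem, the probability that $|u_p(\rS,\alpha)-u_p(\cD,\alpha)|>\eps$ has a limit greater than $2\delta$. This proves the first claim.

For the second, truncate $u_p(\theta,\alpha)$ at a high level and standardize it. This gives a bounded function $w(\theta)$ with $\E w=0$, $\E w^2=1$ and $\tau:=\E[w(\theta)u_p(\theta,\alpha)]>\sqrt b/z_\delta$. Choose $a>1/\tau$ with $B:=a^2b<z_\delta^2$, and let $\cD_\pm$ have density $1\pm a\eps w$ with respect to $\cD$. Then
\[
u_p(\cD_\pm,\alpha)=u_p(\cD,\alpha)\pm a\tau\eps .
\]
These values are more than $2\eps$ apart. An estimator that fails on neither distribution would therefore give a test between them with both error probabilities at most $\delta$.

The log-likelihood ratio of the sample is $2a\eps\sum_iw(\theta_i)+O(s\eps^3)$. Under $\cD_\pm$, the bounded variable $w$ has mean $\pm a\eps$ and variance $1+O(\eps)$. By Lindeberg's theorem, the log-likelihood ratio converges in law to $N(\pm2B,4B)$. The sum of the two error probabilities is minimized by thresholding it at zero, and this minimum tends to $2\Phi(-\sqrt B)>2\delta$. So no such test exists for small $\eps$.

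\emph{Part (b).} For $\eta\in(0,1)$, let $\cD$ be uniform on the types
\[
\theta^{(j)}=\{(0,0),\ (\eta^{-j},\eta^{-j}-1)\},\qquad j=1,\dots,k.
\]
Each has surplus $1$, so $\omega=1$. The statement is invariant under a common rescaling of rewards, costs and $\eps$, so we may scale the rewards into $[0,1]$ afterwards.

With $\alpha_l=1-\eta^l$ we have $u_p(\theta^{(j)},\alpha_l)=\eta^{l-j}\one\{j\le l\}$, which tends to $\one\{j=l\}$ as $\eta\to0$. Fix $\eta$ so small that the $k$ variables $u_p(\theta,\alpha_l)$ have negative pairwise covariances and variances in $[(1-2/k)/k,\,1/k]$. For every $\alpha$, the variable $u_p(\theta,\alpha)$ is one of these $k$ variables multiplied by a constant in $[0,1]$. Hence $\sigma_\cD^2\le1/k$.

Let $(N_1,\dots,N_k)$ be a centered Gaussian vector with the same covariances. By the central limit theorem, the probability that all $k$ empirical errors are at most $\eps$ has upper limit at most $\Prob[\max_lN_l\le\sqrt b]$. For non-positively correlated Gaussian variables, the inequality of \citet{Sl62} bounds this by $\prod_l\Prob[N_l\le\sqrt b]$. By the assumption on $b$, the product is less than $(1-2\delta/k)^k\le e^{-2\delta}\le1-\delta$.

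\emph{Part (c).} Choose $v'<v$ with $b<v'(1-v')z_\delta^2$. Let $\cD$ put mass $v'$ on the type $\{(1,0)\}$ and the rest on $\{(0,0),(1,1-v')\}$. The utility of the contract $\alpha=0$ is the indicator of the first type. Apply the construction of part (a) with this contract. The distributions $\cD_\pm$ give the first type mass $v'\pm\eps'$, where $\eps'=a\tau\eps>\eps$, and every estimator fails on one of them.

Under $\cD_+$ we have $\OPT=v'+\eps'$, while every $\alpha\ge1-v'$ earns at most $v'$. Under $\cD_-$ we have $\OPT=v'$, while every $\alpha<1-v'$ earns at most $v'-\eps'$. Both optima are at most $v$ for small $\eps$. A learner that fails on neither distribution would give a test with both error probabilities at most $\delta$, which we have excluded.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Ai et~al.(2026)]{ASZ26}
R.~Ai, D.~Simchi-Levi, and H.~Zhong. Minimax-optimal online contract design with unrestricted bounded contracts. arXiv:2609.20353, 2026.

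\bibitem[Anton and Tourky(2023)]{AT23}
T.~Anton and R.~Tourky. The optimal sub-Gaussian normalisation for randomised monotone functions. arXiv:2312.01265, 2023.

\bibitem[Bartl and Mendelson(2023)]{BM23}
D.~Bartl and S.~Mendelson. On a variance dependent Dvoretzky--Kiefer--Wolfowitz inequality. arXiv:2308.04757, 2023.

\bibitem[Bousquet(2002)]{B02}
O.~Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. \emph{Comptes Rendus Math\'ematique}, 334, 2002.

\bibitem[Brownlees et~al.(2015)]{BJL15}
C.~Brownlees, E.~Joly, and G.~Lugosi. Empirical risk minimization for heavy-tailed losses. \emph{Annals of Statistics}, 43, 2015.

\bibitem[Carroll(2015)]{Ca15}
G.~Carroll. Robustness and linear contracts. \emph{American Economic Review}, 105, 2015.

\bibitem[Catoni(2012)]{C12}
O.~Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 48, 2012.

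\bibitem[Clerico et~al.(2025)]{CFR25}
E.~Clerico, H.~E. Flynn, and P.~Rebeschini. Uniform mean estimation for monotonic processes. arXiv:2502.01244, 2025.

\bibitem[D\"utting et~al.(2019)]{DRT19}
P.~D\"utting, T.~Roughgarden, and I.~Talgam-Cohen. Simple versus optimal contracts. In \emph{EC}, 2019.

\bibitem[D\"utting et~al.(2021)]{DEFK21}
P.~D\"utting, T.~Ezra, M.~Feldman, and T.~Kesselheim. Combinatorial contracts. In \emph{FOCS}, 2021.

\bibitem[D\"utting et~al.(2025)]{DFPS25}
P.~D\"utting, M.~Feldman, T.~Ponitka, and E.~Soumalias. The pseudo-dimension of contracts. arXiv:2501.14474, 2025.

\bibitem[Ho et~al.(2014)]{HSV16}
C.-J. Ho, A.~Slivkins, and J.~W. Vaughan. Adaptive contract design for crowdsourcing markets: bandit algorithms for repeated principal-agent problems. In \emph{EC}, 2014.

\bibitem[H{\o}gsgaard(2026)]{H26}
M.~M. H{\o}gsgaard. The optimal sample complexity of linear contracts. arXiv:2601.01496, 2026.

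\bibitem[Huang et~al.(2015)]{HMR15}
Z.~Huang, Y.~Mansour, and T.~Roughgarden. Making the most of your samples. In \emph{EC}, 2015.

\bibitem[Jin et~al.(2026)]{JTWZ26}
Y.~Jin, W.~Tang, Y.~Wang, and M.~Zhang. Query-sample tradeoffs for revenue maximization. arXiv:2611.31982, 2026.

\bibitem[Massart(1990)]{M90}
P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18, 1990.

\bibitem[Minsker(2018)]{Mi18}
S.~Minsker. Uniform bounds for robust mean estimators. arXiv:1812.03523, 2018.

\bibitem[Panchenko(2003)]{P03}
D.~Panchenko. Symmetrization approach to concentration inequalities for empirical processes. \emph{Annals of Probability}, 31, 2003.

\bibitem[Reeve(2024)]{R24}
H.~W.~J. Reeve. A short proof of the Dvoretzky--Kiefer--Wolfowitz--Massart inequality. arXiv:2403.16651, 2024.

\bibitem[Shorack and Wellner(1986)]{SW86}
G.~R. Shorack and J.~A. Wellner. \emph{Empirical Processes with Applications to Statistics}. Wiley, 1986.

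\bibitem[Sion(1958)]{S58}
M.~Sion. On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8, 1958.

\bibitem[Slepian(1962)]{Sl62}
D.~Slepian. The one-sided barrier problem for Gaussian noise. \emph{Bell System Technical Journal}, 41, 1962.

\bibitem[Yurinskii(1974)]{Y74}
V.~V. Yurinskii. Exponential bounds for large deviations. \emph{Theory of Probability and Its Applications}, 19, 1974.

\bibitem[Zhu et~al.(2023)]{Z23}
B.~Zhu, S.~Bates, Z.~Yang, Y.~Wang, J.~Jiao, and M.~I. Jordan. The sample complexity of online contract design. In \emph{EC}, 2023.

\end{thebibliography}

\appendix
\section{Appendix}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
Let $\alpha<\alpha'$, and let $(R,c)$ and $(R',c')$ be the pairs chosen under these contracts. Optimality of the two choices gives
\[
\alpha(R'-R)\le c'-c\le\alpha'(R'-R).
\]
It follows that $R'\ge R$, and then that $c'-c\le R'-R$. So both the reward and the welfare $R-c$ of the chosen pair are non-decreasing in the contract.

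The agent's utility $V(\alpha)=\max_{(R,c)\in\theta}(\alpha R-c)$ is non-decreasing because $R\ge0$, and non-negative because some action is free. For the chosen pair,
\[
u_p(\theta,\alpha)=(R-c)-V(\alpha)\qquad\text{and}\qquad0\le V(\alpha)\le R-c\le W(\theta).
\]
Thus $u_p(\theta,\cdot)$ takes values in $[0,W(\theta)]$ and is a difference of two non-decreasing functions with values in that interval. Its total variation is at most $2W(\theta)$.

Finally, let $\alpha_k\downarrow\alpha$. By compactness, a subsequence of the pairs chosen under $\alpha_k$ converges to a pair in $\theta$, and by continuity this pair is optimal for the agent under $\alpha$. The tie-breaking rule gives $\lim_kr_p(\theta,\alpha_k)\le r_p(\theta,\alpha)$. Monotonicity gives the reverse inequality, so $r_p(\theta,\cdot)$ is right-continuous.
\end{proof}

\end{document}
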